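\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{result}{Theorem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator*{\E}{\mathbf{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\mD}{\mathcal{D}}
\newcommand{\mW}{\mathcal{W}}
\newcommand{\mcal}{\mathrm{MC}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\eps}{\epsilon}

\title{Moment Sandwiching, One Factor at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
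\maketitle

\begin{abstract}
Low-degree multicalibration tests the errors of a predictor only against
low-degree polynomials in its predictions. The main theorem of Gopalan, Kim,
Singhal and Zhao shows that these few tests sandwich the moments of the
predictor, on each tested subpopulation, between bounds involving the Bayes
optimal predictor. Their proof treats the two sides separately, using the
inequalities of H\"older and Bernoulli for one and Jensen's inequality for the
other.

We show that both sides are instances of a single lemma with a two-line proof.
The lemma rests on the fact that $(b^j-a^j)(b-a)\ge 0$ for nonnegative $a$ and
$b$. It gives the theorem at full strength: for every degree, number of labels
and error parameter, with the original constants.
\end{abstract}

\section{Introduction}

A predictor can be accurate on a population as a whole and still mislead on the
groups inside it. \emph{Multiaccuracy} addresses this by asking that the
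predictions be correct on average over each group in a class $\mC$.
\emph{Multicalibration} asks for the same after conditioning on the predicted
value \cite{HKRR18,KGZ19}. The second notion is much stronger, and it is
expensive to achieve when there are many labels.

Gopalan, Kim, Singhal and Zhao \cite{GKSZ22} placed a hierarchy between the two.
For binary outcomes, a predictor $f$ is \emph{degree-$k$ multicalibrated} if
\[
  \E\big[c(\x)\,f(\x)^j\,(\y-f(\x))\big]\approx 0
  \qquad\text{for all } c\in\mC \text{ and } 0\le j<k.
\]
Their main theorem, the \emph{moment sandwiching bound}, explains what these
constraints buy. Its upper half rules out overconfidence: on each group, the
first $k$ moments of $f$ are at most those of the true conditional probability.
Its lower half says that the powers of $f$ below the $k$th correlate
nonnegatively with the outcome.

The hypotheses and conclusions of this theorem are polynomial inequalities in
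moments. The original proof, however, passes through fractional powers and ratios
of moments, and takes a different route for each half. This suggests a question:
\begin{center}
\emph{Is there one elementary reason for both halves of the sandwich?}
\end{center}

\section{Overview of Contributions}

We answer this question with a hybrid argument.
\begin{enumerate}[(1)]
\item Our main contribution is a short, self-contained proof of the sandwiching
  theorem \cite[Theorems~2 and~4.2]{GKSZ22}. It consists of one lemma, applied
  twice.
\item As a by-product, the coefficient $d+1$ in the upper bound of
  \cite[Corollary~4.3]{GKSZ22} drops to $d-1$. This coefficient is optimal, as
  are the two in the theorem.
\end{enumerate}

\paragraph{Organization of manuscript.}
Section~\ref{sec:idea} explains the idea for binary predictors with no
calibration error, and Section~\ref{sec:related} compares it with earlier
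arguments. Section~\ref{sec:defs} has the multi-class definitions. The complete
proof is Lemma~\ref{lem:hybrid} and Theorem~\ref{thm:main}, at the start of
Section~\ref{sec:proof}.

\subsection{Towards a Single Chain of Moments}
\label{sec:idea}

Fix a group $c\in\mC$, and take all expectations conditioned on it. Let
$\bp=f(\x)$ be the prediction, $\bq=\E[\y\mid\x]$ the true probability, and
$m=\E[\bq]$ the base rate of the group.

\begin{result}[Informal; \cite{GKSZ22}]
\label{thm:informal}
If $f$ is degree-$k$ multicalibrated with zero error, then for $1\le d\le k$,
\[
  \E[\bq^d]\;\ge\;\E[\bp^d]\;=\;\E[\bp^{d-1}\bq]\;\ge\;m\E[\bp^{d-1}].
\]
\end{result}

The key observation is that $m$ stands to $\bp$ as $\bp$ stands to $\bq$. The
calibration constraints with $j=0$ and $j=d-1$ give two equations of the same
shape:
\[
  \E[m^{d-1}(\bp-m)]=0 \qquad\text{and}\qquad \E[\bp^{d-1}(\bq-\bp)]=0.
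\]
So start from the product $m^d$. Exchange its factors for $\bp$ one at a time,
and then exchange those for $\bq$ one at a time. The two equations say that the
first exchange of each phase preserves the expectation. Each later exchange gains
at least as much as the first of its phase, pointwise, so the expectation never
decreases. For $d=3$ this reads
\[
  m^3 \;=\; m^2\E[\bp] \;\le\; \boxed{m\E[\bp^2]} \;\le\; \boxed{\E[\bp^3]}
  \;=\; \boxed{\E[\bp^2\bq]} \;\le\; \E[\bp\bq^2] \;\le\; \boxed{\E[\bq^3]},
\]
and the boxed terms are those of Theorem~\ref{thm:informal}. If the constraints
hold only up to an error $\eps$, each exchange loses at most $\eps$. The error
terms in the general theorem just count exchanges.

\subsection{Discussion and Related Works}
\label{sec:related}

Sandwiching bounds were introduced for importance weights by Gopalan, Reingold,
Sharan and Wieder \cite{GRSW22}. The theorem proved here is due to
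\cite{GKSZ22}, whose proof is the only complete one that we know in the
literature. For the upper half, they apply H\"older's inequality, set aside a
degenerate case, divide by $\E[\bp^d]$, take $d$th powers, linearize with
Bernoulli's inequality, and multiply back. For the lower half, they apply
Jensen's inequality twice and multiply the results. We share their first step,
which is to test against monomials. Lemma~\ref{lem:hybrid} replaces everything
after it, with no roots, ratios of moments or case analysis.

The closest later idea that we know is in the work of Hu and Vadhan on
pseudoentropy \cite[Definition~2.3 and Theorem~2.5]{HV25}. They use calibration
against the gradient of a convex function $\varphi$ to relate
$\E[\varphi(\bq)]-\E[\varphi(\bp)]$ to a Bregman divergence. For
$\varphi(t)=t^d$, nonnegativity of that divergence is the tangent-line inequality
$b^d-a^d\ge d\,a^{d-1}(b-a)$. This also gives a quick proof of the upper half,
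and of the coefficient $d-1$ above. The tangent-line inequality is the \emph{sum}
of our $d$ exchanges, so it compares only the two ends of a phase. Applied to
$(m,\bp)$ it yields $\E[\bp^d]\ge m^d$, which for $d\ge3$ is weaker than the
lower half, and a further argument is needed. Keeping the exchanges separate lets
one statement give both halves, with no appeal to convexity or derivatives.

Our ingredients are classical. The sign inequality $(b^j-a^j)(b-a)\ge0$ underlies
Chebyshev's inequality for similarly ordered sequences \cite{HLP52}, and at zero
error the lower half is a case of Chebyshev's inequality. Changing one factor at
a time is the hybrid method familiar from cryptography \cite{GM84}. What we add
is the observation that the two halves are the same inequality, applied to the
pairs $(m,\bp)$ and $(\bp,\bq)$.

Finally, for exactly calibrated forecasts, comparisons in convex order are
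standard and follow from the conditional form of Jensen's inequality
\cite{KZ21,DCT21}. That argument needs $\E[\y\mid\bp]=\bp$, which low-degree
multicalibration does not provide.

\section{Defining Low-Degree Multicalibration}
\label{sec:defs}

\paragraph{Notation.}
We use the setting of \cite{GKSZ22}. There are $l\ge2$ labels, encoded by the
standard basis vectors $e_1,\dots,e_l$, and $\Delta_l$ is the probability simplex
in $\mathbb{R}^l$. The pair $(\x,\y)$ is drawn from a distribution $\mD$ on
$\X\times\{e_1,\dots,e_l\}$. A predictor is a map $f:\X\to\Delta_l$, and the
Bayes optimal predictor is $f^*(x)=\E[\y\mid\x=x]$. We write
$[n]=\{1,\dots,n\}$ and take $0^0=1$.

The class $\mC$ consists of functions $c:\X\to[0,1]$. Let
$\mu_c=\E_{\mD}[c(\x)]$. When $\mu_c>0$, the conditional distribution $\mD_c$ is
given by $\E_{\mD_c}[g]=\E_{\mD}[c(\x)\,g]/\mu_c$ for bounded $g$.

\begin{definition}[\cite{GKSZ22}]
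\label{def:mc}
Let $\mW_k$ be the set of maps $w:\Delta_l\to[0,1]^l$ in which each coordinate is
a polynomial of degree at most $k-1$ whose coefficients have absolute values
summing to at most $1$. For $\alpha\ge0$, we call $f$
\emph{$(\mC,\alpha)$-degree-$k$ multicalibrated}, and write
$f\in\mcal_k(\alpha)$, if
\[
  \Big|\E_{\mD}\big[c(\x)\,\langle w(f(\x)),\,\y-f(\x)\rangle\big]\Big|\le\alpha
  \qquad\text{for all } c\in\mC \text{ and } w\in\mW_k.
\]
\end{definition}

In the binary case one may instead take $\y\in\{0,1\}$, $f:\X\to[0,1]$ and the
scalar weights $1,t,\dots,t^{k-1}$. We use only monomial weights, so the proof
covers that convention too, with the label subscript dropped.

\section{Moment Sandwiching from a Hybrid Argument}
\label{sec:proof}

We first show that if the first exchange loses at most $\eps$, then so does every
exchange.

\begin{lemma}
\label{lem:hybrid}
Let $d\ge1$ be an integer, and let $\ba,\bb$ be random variables in $[0,1]$ with
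$\E[\ba^{d-1}(\bb-\ba)]\ge-\eps$. Then the hybrids $H_j=\E[\ba^{d-j}\bb^j]$
satisfy $H_{j+1}\ge H_j-\eps$ for $j=0,\dots,d-1$.
\end{lemma}
\begin{proof}
Since $\bb^j-\ba^j$ and $\bb-\ba$ never have opposite signs,
$\bb^j(\bb-\ba)\ge\ba^j(\bb-\ba)$. Hence
\[
  H_{j+1}-H_j=\E\big[\ba^{d-1-j}\,\bb^j(\bb-\ba)\big]
  \ge\E\big[\ba^{d-1}(\bb-\ba)\big]\ge-\eps. \qedhere
\]
\end{proof}

\begin{theorem}[Formal restatement of Theorem~\ref{thm:informal}]
\label{thm:main}
Let $f\in\mcal_k(\alpha)$, $d\in[k]$ and $\ell\in[l]$, and let $c\in\mC$ have
$\mu_c>0$. Then
\[
  \E_{\mD_c}[f^*_\ell(\x)^d]+d\,\frac{\alpha}{\mu_c}
  \;\ge\;\E_{\mD_c}[f_\ell(\x)^d]
  \;\ge\;\E_{\mD_c}[f^*_\ell(\x)]\,\E_{\mD_c}[f_\ell(\x)^{d-1}]
         -\frac{\alpha}{\mu_c}.
\]
\end{theorem}
\begin{proof}
Take expectations over $\mD_c$, and put $\bp=f_\ell(\x)$, $\bq=f^*_\ell(\x)$,
$m=\E[\bq]$ and $\eps=\alpha/\mu_c$. Since $\E[\y_\ell\mid\x]=\bq$,
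Definition~\ref{def:mc} with the weight $w(z)=z_\ell^{\,j}e_\ell$ reads
\begin{equation}
\label{eq:test}
  \big|\E[\bp^j(\bq-\bp)]\big|\le\eps \qquad (0\le j<k).
\end{equation}

\emph{Upper bound.} Lemma~\ref{lem:hybrid} applies to $(\ba,\bb)=(\bp,\bq)$, by
\eqref{eq:test} with $j=d-1$. Adding its $d$ steps gives
$\E[\bq^d]\ge\E[\bp^d]-d\eps$.

\emph{Lower bound.} Lemma~\ref{lem:hybrid} applies to $(\ba,\bb)=(m,\bp)$,
because $\E[m^{d-1}(\bp-m)]=m^{d-1}\E[\bp-\bq]\ge-\eps$ by \eqref{eq:test} with
$j=0$ and $m\in[0,1]$. Its last step is $\E[\bp^d]\ge m\E[\bp^{d-1}]-\eps$.
\end{proof}

Setting $\alpha=0$ gives Theorem~\ref{thm:informal}, whose middle equality is
\eqref{eq:test} with $j=d-1$.\footnote{The informal statement in \cite{GKSZ22}
weights by $c(\x)$ instead of conditioning. To obtain it, multiply
Theorem~\ref{thm:informal} by $\mu_c$ and note that
$\mu_c\,m\E[\bp^{d-1}]\ge\mu_c^2\,m\E[\bp^{d-1}]
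=\E_{\mD}[c(\x)\bq]\cdot\E_{\mD}[c(\x)\bp^{d-1}]$. If $\mu_c=0$, every weighted
term is zero.} We keep the notation $\bp,\bq,m,\eps$ from here on. The bound on
the mixed moment comes from moving one place along the chain.

\begin{corollary}
\label{cor:mixed}
In the setting of Theorem~\ref{thm:main},
\[
  \E[\bq^d]+(d-1)\eps\;\ge\;\E[\bp^{d-1}\bq]\;\ge\;m\E[\bp^{d-1}]-2\eps.
\]
\end{corollary}
\begin{proof}
The middle term is the hybrid $H_1$ for the pair $(\bp,\bq)$. Adding the steps
$j=1,\dots,d-1$ gives the upper bound. The step $j=0$ and the lower bound of
Theorem~\ref{thm:main} give the lower bound.
\end{proof}

\subsection{Recovering the True Positive Rates}

Suppose that $m>0$. The true positive rate of $f$ for the label $\ell$ on the
group $c$ is $\tau_c(f,\ell)=\E_{\mD_c}[f_\ell(\x)\mid\y_\ell=1]$. The next bound
is \cite[Lemma~4.5]{GKSZ22}, with $\eps/m$ in place of $3\eps/m$ on the left.

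\begin{corollary}
If $f\in\mcal_2(\alpha)$, then
$\tau_c(f^*,\ell)+\eps/m\ge\tau_c(f,\ell)\ge\E[\bp]-2\eps/m$.
\end{corollary}
\begin{proof}
We have $\tau_c(f,\ell)=\E[\bp\,\y_\ell]/\E[\y_\ell]=\E[\bp\bq]/m$, and likewise
$\tau_c(f^*,\ell)=\E[\bq^2]/m$. Divide Corollary~\ref{cor:mixed} with $d=2$ by
$m$.
\end{proof}

\subsection{Tightness of the Error Terms}

We close by showing that counting exchanges gives the right constants.

\begin{proposition}
Fix $k$ and $d\in[k]$. Neither of the coefficients $d$ and $1$ in
Theorem~\ref{thm:main} can be decreased, and neither can the coefficient $d-1$ in
Corollary~\ref{cor:mixed}.
\end{proposition}
\begin{proof}
Let $\X$ be a single point, $\mC=\{1\}$, $l=2$ and $\ell=1$. Write $f=(p,1-p)$
and $f^*=(q,1-q)$. Every $w\in\mW_k$ satisfies
\[
  |\langle w(f),f^*-f\rangle|=|w_1(f)-w_2(f)|\cdot|q-p|\le|q-p|,
\]
so $f\in\mcal_k(\alpha)$ whenever $|q-p|=\alpha$. Let $\alpha\to0$. The choice
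$(p,q)=(1,1-\alpha)$ gives
\[
  p^d-q^d=d\alpha+O(\alpha^2)
  \qquad\text{and}\qquad
  p^{d-1}q-q^d=(d-1)\alpha+O(\alpha^2).
\]
The choice $(p,q)=(1-\alpha,1)$ gives $qp^{d-1}-p^d=\alpha+O(\alpha^2)$.
\end{proof}

\end{document}
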